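# Proper Active Learning of Nondeterministic Transducers with a Bounded Number of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for nondeterministic finite state machines (NFSMs) that rely on the complete testing assumption usually require the machine to be observable and to emit one output symbol per input symbol. We remove both requirements for machines with a bounded number of execution paths. Transitions may emit arbitrary words, and a query reveals only the set of complete output words. We prove that, for each fixed $k$, machines with at most $k$ paths and at most $k$ accepting runs on every input are exactly learnable in deterministic polynomial time from output and equivalence queries. The algorithm is proper: every conjecture is a machine with the same bound $k$, although it need not have the fewest states. Every finite-valued rational relation is realized by such a machine for some $k$. The algorithm also works for outputs in any group, so it properly learns additive cost register automata with a fixed number of registers. The degree of the polynomial grows with $k$.

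## 1. Introduction

Angluin's algorithm $L^*$ [1] and its adaptation to Mealy machines [2] infer deterministic models from queries. El-Fakih et al. [3] extended the method to observable NFSMs, using a Teacher that returns all responses to an input sequence. Pacharoen et al. [4] obtained these responses by repeating each query $k$ times. Their algorithm $L^*_{NM}$ is correct under the *complete testing assumption* [5], which states that a fixed number of repetitions exposes every possible behavior.

The assumption makes sense for many more machines than these algorithms handle. If $k$ repetitions exercise all executions, then every input has at most $k$ executions. This does not require different executions to have different outputs, nor does it require outputs to be synchronized with inputs. Both requirements can fail under asynchronous communication, which is one of the sources of nondeterminism that motivate [4].

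Dropping them changes the problem. Two executions may drift arbitrarily far apart, so an observation table can have infinitely many different rows even for a machine with two states and two executions. The Learner must separate the executions, but the answers do not say which output belongs to which execution, or when two executions have produced the same output.

Earlier work on learning transducers avoids this difficulty in several ways. Vilar [6] and Aristote [7] learn deterministic transducers. Yokomori [8] learns deterministic two-tape automata, and Beros and de la Higuera [9] learn transducers whose state is determined by the input. Boiret et al. [10] identify rational functions from examples, using a normal form with look-ahead. Bojańczyk [11] assumes that the origin of each output symbol is disclosed. For an unambiguous functional transducer, one can also code outputs as numbers and learn a multiplicity automaton [12], but the result is a collection of matrices and not a transducer. We know of no polynomial-time algorithm that returns a transducer even for the union of two arbitrary deterministic transducers.

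In this paper, we present such an algorithm, $L^*_{NT}$, for all *$k$-bounded* NFSMs. These have at most $k$ paths and at most $k$ accepting runs on each input. For a target with $n$ states, the running time is $(nk)^{O(k^3)}$ times a polynomial in the alphabet sizes and the lengths of labels and counterexamples. Every conjecture is itself a $k$-bounded NFSM. As $k$ varies, the class covers every rational relation for which a fixed number of repetitions could reveal all outputs. Time polynomial in both $n$ and $k$ is impossible under the cryptographic assumptions of Angluin and Kharitonov [13].

The main idea is to represent a candidate state by many access sequences, each with a proposed division of its future behavior into at most $k$ parts. We show that, if the offsets between the parts vary enough, the parts correspond to disjoint groups of actual executions. We also show that every sufficiently large table contains such a division.

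The register machines that we use are known from Alur and Raghothaman [14] and Daviaud et al. [15], who relate the number of registers to diverging outputs. A pigeonhole argument similar to ours is used by Benalioua et al. [16] to merge subspaces when minimizing a given automaton over a field. Those works have the machine in hand. Our combinatorial tools are the sunflower argument [17] and the skew set-pair inequality [18].

Section 2 gives the definitions and tools. Section 3 describes and analyzes the algorithm, with the main result in Theorem 22. Section 4 discusses its limits.

## 2. Background

We write $[r]=\{1,\dots,r\}$ and assume $k\ge2$. The letter $G$ denotes a group with identity $1$. For word outputs, $G$ is the free group on the output alphabet $O$, which contains $O^*$.

**Definition 1 (NFSM).** An *NFSM with word outputs* is a tuple $M=(Q,I,O,\delta,\alpha,\omega)$. Here $Q$, $I$, and $O$ are finite sets of states, inputs, and outputs, and $\delta\subseteq Q\times I\times O^*\times Q$ is a finite set of transitions. The finite sets $\alpha,\omega\subseteq Q\times O^*$ contain the *initial* and *final pairs*.

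A *path* on $x\in I^*$ is an initial pair followed by consecutive transitions that read $x$. A *run* is a path followed by a final pair of its last state. Its output is the product of its labels. The set of outputs of the runs on $x$ is $T_M(x)$. Two machines are *equivalent* if these sets agree for every $x$.

**Definition 2 ($k$-bounded).** An NFSM is *$k$-bounded* if every input has at most $k$ paths and at most $k$ runs.

**Remark 3.** An observable NFSM that satisfies the assumption of [4] with $k$ repetitions is $k$-bounded. So is any union of $k$ deterministic transducers.

More generally, complete testing with a fixed number of repetitions requires $T_M$ to be *finite-valued*, meaning that $|T_M(x)|$ is bounded. Every finite-valued transducer is equivalent to one with a bounded number, say $h$, of runs per input [19]. Remove its states that lie on no run. Then at most $h$ paths on a given input end in any one state, because they have a common continuation. Thus every finite-valued rational relation has a $k$-bounded machine for some $k$. This $k$ may be much larger than the number of outputs.

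The Teacher answers two kinds of query. An *output query* $x$ returns the set $T_M(x)$. Under the complete testing assumption, this costs a fixed number of tests. An *equivalence query* $H$ returns *yes* or a pair $(x,y)$ such that $y$ belongs to exactly one of $T_H(x)$ and $T_M(x)$.

It is convenient to follow all paths at once.

**Definition 4 (link).** For $r,r'\ge0$, an $r\times r'$ *link* is a pair $\lambda=(\varphi,w)$ with $\varphi:[r']\to[r]$ and $w\in G^{r'}$. It maps an $r'$-tuple $V$ of finite subsets of $G$ to the $r$-tuple
$$(\lambda V)_i=\bigcup_{\varphi(j)=i}w_jV_j .$$
In a *partial link*, $\varphi$ may be a partial map.

A link can be viewed as a matrix with one entry in each column. The product of $(\varphi,w)$ and $(\varphi',w')$ has map $\varphi\circ\varphi'$ and entries $w_{\varphi'(l)}w'_l$, so $(\lambda\lambda')V=\lambda(\lambda'V)$. A vector $g\in G^r$ is a $1\times r$ link, and $gV=\bigcup_j g_jV_j$. We put $\|V\|=\sum_j|V_j|$. Every partial link satisfies $\|\lambda V\|\le\|V\|$.

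**Definition 5 (register machine).** A *$k$-register machine* over $G$ is a complete deterministic automaton on $I$ with the following data:

1. a rank $r_p\le k$ for each state $p$;
2. an initial vector $\lambda_0\in G^{r_{p_0}}$, where $p_0$ is the initial state;
3. an $r_p\times r_{p'}$ link on each transition from $p$ to $p'$;
4. an $r_p$-tuple $F_p$ of subsets of $G$, with $\|F_p\|\le k$, for each state $p$.

If $x$ leads to $p$ through the links $\lambda_1,\dots,\lambda_{|x|}$, the output is $\lambda_0\lambda_1\cdots\lambda_{|x|}F_p$.

**Proposition 6.** *A $k$-bounded NFSM with $n$ states is equivalent to a $k$-register machine with at most $(n+1)^k$ states. A $k$-register machine with $N$ states is equivalent to a $k$-bounded NFSM with at most $kN$ states and labels in $G$.*

*Proof.* For the first statement, use as a state the list of end states of the paths on the input read so far. Each path on $xa$ extends one path on $x$ by one transition. This defines the link, once the transitions are put in a fixed order. The final pairs give $F_p$.

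For the second statement, use the states $(p,j)$ with $j\in[r_p]$. A transition from $p$ to $p'$ with link $(\varphi,w)$ gives transitions from $(p,\varphi(j))$ to $(p',j)$ with labels $w_j$. The initial and final pairs come from $\lambda_0$ and the tuples $F_p$. If $x$ leads to $p$, then exactly one path on $x$ ends in each $(p,j)$, and there are no others. □

We use the following theorem of Frankl [18].

**Lemma 7 (set pairs).** *Let $X_1,\dots,X_z$ and $Y_1,\dots,Y_z$ be sets of size at most $k$. Suppose that $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\ne\emptyset$ for all $i<j$. Then $z\le\binom{2k}{k}\le4^k$.*

Reversing the order gives the same conclusion when the intersections are nonempty for all $i>j$.

**Definition 8 (delay).** The *delay* of two coordinates $j,l$ in a vector $w$ is $w_j^{-1}w_l$. Lists below may contain repetitions.

A list of vectors is *uniform* if, for each pair of coordinates, the delays are either all equal or all different.

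A list of links with a common map $\varphi$ is *spread on $A$* if the delays are all different for each pair $j\ne l$ in $A$ with $\varphi(j)=\varphi(l)$. It is *spread* if it is spread on the set of all coordinates. For vectors, the condition $\varphi(j)=\varphi(l)$ always holds.

The next lemma follows the argument of Erdős and Rado [17].

**Lemma 9.** *Let $r,t\ge1$. Every list of at least $(r^2t)^r$ vectors of a common dimension at most $r$ has a uniform sublist of length $t$.*

*Proof.* Having constant delay throughout the list is an equivalence relation on the coordinates. We show by induction on $h\ge1$ that $t(r^2t)^{h-1}$ vectors suffice if there are at most $h$ classes. If there is at most one class, the whole list is uniform.

Otherwise, choose a maximal sublist in which each pair of inequivalent coordinates has all its delays different. If it has at least $t$ members, we are done. If not, every vector shares the delay of some inequivalent pair with one of fewer than $t$ chosen vectors. At least a fraction $1/(r^2t)$ of the list therefore has the same delay on one such pair. This sublist has fewer classes, and the induction hypothesis applies. □

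**Lemma 10 (recovery).** *Let $\lambda_s=(\varphi,w^s)$, $s\in[t]$, be spread links, and let $\|V\|<t$. Then, for each $j$,*
$$V_j=\bigcap_{s=1}^t (w^s_j)^{-1}(\lambda_sV)_{\varphi(j)} .$$

*Proof.* The left side is contained in the right side. Suppose that $h$ belongs only to the right side. For each $s$ there are $l\ne j$ and $u\in V_l$ such that $\varphi(l)=\varphi(j)$ and $(w^s_j)^{-1}w^s_l=hu^{-1}$. Since the links are spread, each pair $(l,u)$ serves at most one $s$. Hence $t\le\|V\|$, a contradiction. □

## 3. Inference of $k$-Bounded NFSMs

Let the target be a $k$-register machine with at most $N$ states, and let $T$ be its output function. The Learner knows $I$, $k$, and $N$. Section 3.6 removes the need to know $N$.

For a target state $p$, let $U_p(v)$ be the product of the links on the walk from $p$ that reads $v$, applied to the final tuple. If $x$ leads to $p$, and $d$ is the product of the initial vector and the links along $x$, then
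$$T(xv)=d\,U_p(v),\qquad \|U_p(v)\|\le k. \tag{1}$$

We fix the constants
$$c=\bigl(4k^2(k^2+1)\bigr)^{2k},\qquad t_i=Nc\,k^{2(k-i)}\quad(0\le i\le k),$$
$$B=N(k+1)^k\bigl(k^2(k^2t_0+1)\bigr)^k,\qquad L=k4^kN^2 .$$
Thus $t_{i-1}=k^2t_i$, $t_k>k^2$, and $B=N^{k+1}k^{O(k^2)}$.

### 3.1. Observation Table

The columns of the table form a finite set $E\subseteq I^*$ containing the empty word $\epsilon$. Its rows form a list $S$ of bundles.

**Definition 11 (bundle).** A *bundle* $C$ of rank $r\le k$ contains, for each $A\subseteq[r]$, a list of $t_{|A|}$ *samples* $(x,g)\in I^*\times G^r$ whose vectors are spread on $A$. The list for $A=[r]$ is the *main list*. The *value* $C(v)$ is the $r$-tuple given by
$$C_j(v)=\bigcap_{(x,g)\text{ in the main list}}g_j^{-1}T(xv).$$
The bundle *fits* $v$ if $T(xv)=gC(v)$ for every sample in every list. It fits $E$ if it fits each word of $E$.

A sample proposes that the behavior after $x$ consists of $r$ parts with offsets $g_1,\dots,g_r$. The lists for proper subsets allow parts to be deleted and created indefinitely without exhausting the samples.

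Values and fitting can be determined by output queries. We always have $|C_j(v)|\le k$, and hence $\|C(v)\|\le k^2$. Lemma 10 gives the following implication:
$$\|V\|\le k^2\text{ and }T(xv)=gV\text{ for all samples}\ \Longrightarrow\ C(v)=V\text{ and }C\text{ fits }v. \tag{2}$$

**Definition 12.** A tuple-valued function $V$ on $E$ is *reduced* if each coordinate is nonempty at some word of $E$. A bundle is *good* if it is reduced and fits $E$. We write $D\preceq V$ if one link $\lambda$ satisfies $D(v)=\lambda V(v)$ for all $v\in E$.

The relation $\preceq$ is transitive and replaces row equivalence. If $D$ is a bundle and $V$ is reduced of rank at most $k$, all links that witness $D\preceq V$ can be listed. To do so, fix $v_j\in E$ and $u_j\in V_j(v_j)$ for each $j$. We must have $w_ju_j\in D_{\varphi(j)}(v_j)$, which leaves at most $k^{2k}$ links to test.

We need three simple constructions.

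1. The *initial bundle* has rank one, and all its samples are $(\epsilon,1)$. Its value is $T(v)$, and it fits every word.
2. The *successor* $C^a$ is obtained by replacing each sample $(x,g)$ by $(xa,g)$. Its value is $C^a(v)=C(av)$, and it fits $v$ exactly when $C$ fits $av$.
3. To *reduce* a bundle $D$ that fits $E$, delete the coordinates that are empty throughout $E$, and keep the lists for subsets of the remaining coordinates. By (2), the remaining values on $E$ do not change. The result $D'$ is good, and $D\preceq D'$.

The fourth construction increases the rank.

**Lemma 13.** *Let $V$ be reduced of rank $r'\le k$, with $\|V(v)\|\le k^2$ on $E$. Suppose that good bundles $C^1,\dots,C^{t_0}$ and spread links $\lambda_s=(\varphi,w^s)$ satisfy $C^s=\lambda_sV$ on $E$. Then one can construct a good bundle with value $V$ on $E$. Each of its samples has the form $(x,g\lambda_s)$, where $(x,g)$ is a sample of $C^s$.*

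*Proof.* Every sample of this form satisfies $T(xv)=g\lambda_sV(v)$ on $E$. By (2), it remains to choose a suitable list for each $A\subseteq[r']$. The delay of $j,l$ in $g\lambda_s$ is
$$(w^s_j)^{-1}\,g_{\varphi(j)}^{-1}g_{\varphi(l)}\,w^s_l . \tag{3}$$

Suppose that $\varphi$ is injective on $A$. Use $s=1$ and the list of $C^1$ for $\varphi(A)$. It has the required length, and (3) shows that the resulting list is spread on $A$.

Otherwise $|\varphi(A)|<|A|$. For $s=1,\dots,t_{|A|}$ in turn, choose one sample from the list of $C^s$ for $\varphi(A)$. If $\varphi(j)=\varphi(l)$, then (3) is a delay of $\lambda_s$, so it differs from the earlier ones. If $\varphi(j)\ne\varphi(l)$, each earlier choice forbids at most one sample on account of the pair $j,l$. Fewer than
$$k^2t_{|A|}=t_{|A|-1}\le t_{|\varphi(A)|}$$
samples are forbidden, so a choice is always available. □

### 3.2. The Algorithm

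All members of $S$ will be good. Two procedures maintain this list.

**Split$(D)$.** The input is a good bundle of rank $r$. Enumerate all choices of

- a rank $r'$ with $r<r'\le k$ and a map $\varphi:[r']\to[r]$;
- words $v_1,\dots,v_{r'}\in E$;
- members $C^1,\dots,C^{k+1}$ of $S$ of rank $r$;
- elements $w^s_j\in C^s_{\varphi(j)}(v_j)$.

For each choice, compute on $E$
$$V_j(v)=\bigcap_{s=1}^{k+1}(w_j^s)^{-1}C^s_{\varphi(j)}(v). \tag{4}$$
Then $1\in V_j(v_j)$, so $V$ is reduced, and $\|V(v)\|\le k^2$.

If $D\preceq V$, list all pairs $(C,\lambda)$ such that $C\in S$ has rank $r$, the link $\lambda$ has map $\varphi$, and $C=\lambda V$ on $E$. Greedily select a maximal sublist whose links are spread. If it has at least $t_0$ members, return the bundle given by Lemma 13. If no choice succeeds, report failure.

**Insert$(D)$.** The input is a bundle that fits $E$. Reduce it, and then repeat the following steps.

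1. If $D\preceq C$ for some $C\in S$, return $C$.
2. Otherwise call Split$(D)$. If it succeeds, replace $D$ by the result. If it fails, append $D$ to $S$ and return $D$.

Each replacement increases the rank, so there are at most $k$ replacements. By transitivity, the original input is $\preceq$ the returned bundle.

**Algorithm 1: $L^*_{NT}$.** Start with $E=\{\epsilon\}$. Each *round* consists of the following steps.

1. Empty $S$ and insert the initial bundle. For the returned bundle $C_{\mathrm{in}}$, find a link $\lambda_0$ such that, on $E$,
$$T(v)=\lambda_0C_{\mathrm{in}}(v). \tag{5}$$
2. Process each $C\in S$, including members added during this step, with each $a\in I$. If $C$ does not fit $av$ for some $v\in E$, add $av$ to $E$ and start a new round. Otherwise let $C'=\text{Insert}(C^a)$, and find a link such that, on $E$,
$$C(av)=\lambda_{C,a}C'(v). \tag{6}$$
3. Form the register machine $H$ with states $S$, initial state $C_{\mathrm{in}}$, initial vector $\lambda_0$, the transitions (6), and final tuples $C(\epsilon)$.
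4. Submit $H$ as described below. If the answer is *yes*, return the submitted conjecture. Otherwise add one suffix of the counterexample to $E$ and start a new round.

### 3.3. Counterexample

Suppose that $H$ and $T$ differ on $x=a_1\cdots a_z$. Put $v_i=a_{i+1}\cdots a_z$. Test (5) at $v_0$. For each $i\ge1$, test at $v_i$ the equation (6) of the $i$th transition taken by $H$. If all these equations held, substitution would show that $H$ outputs $T(x)$. Hence one fails, and we add the corresponding $v_i$ to $E$.

When learning register machines over a group, we submit $H$ directly. For word outputs, its labels may contain inverse letters, which must first be removed. We use the familiar operation of moving common output prefixes towards the initial states [20].

**Lemma 14.** *Given an NFSM with labels in the free group on $O$, one can in polynomial time either find a run whose output is outside $O^*$, or obtain an equivalent NFSM with labels in $O^*$ by deleting states and changing labels.*

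*Proof.* Delete the states that lie on no run. For each remaining state $q$, fix a shortest path to $q$, with label $h_q$. A *completion* from $q$ is a sequence of transitions from $q$ followed by a final pair. In formulas, it stands for its label. Start with a set $W_q$ containing one shortest completion. Whenever a run examined below has output outside $O^*$, return it.

Examine the runs with outputs $h_qW_q$. Let $e_q$ be the longest common prefix of these outputs, and put $g_q=h_q^{-1}e_q$. Then $g_q^{-1}W_q$ is a subset of $O^*$ with empty longest common prefix.

Consider each completion $b$ from $q$ that is either a final pair or a transition to some $q'$ followed by a member of $W_{q'}$. Examine the run with output $h_qb$. If $g_q^{-1}b\notin O^*$, add $b$ to $W_q$, recompute $e_q$ and $g_q$, and repeat.

Each addition strictly shortens some $e_q$, and each new completion has at most one more transition than an old one. The process therefore stops in polynomial time. Finally, examine the runs formed by an initial pair $(q,u)$ and a member of $W_q$.

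If no run has been returned, change initial labels $u$ to $ug_q$, transition labels $w$ to $g_q^{-1}wg_{q'}$, and final labels $f$ to $g_q^{-1}f$. The outputs of runs are unchanged, and the final labels lie in $O^*$.

Any other new label $y$, entering a state $q'$, satisfies $yb\in O^*$ for all $b\in g_{q'}^{-1}W_{q'}$. Its reduced form is therefore $y_1y_2^{-1}$ with $y_1,y_2\in O^*$. Moreover, $y_2$ must be a prefix of every such $b$, since otherwise an inverse letter would remain in $yb$. Hence $y_2$ is empty. □

We apply Proposition 6 and Lemma 14 to $H$. If they produce an NFSM with word outputs, we submit it. Otherwise we have a counterexample without asking the Teacher.

We shorten that counterexample before using it, so that lengths cannot multiply from round to round. As long as possible, delete a cycle from the run so that its output remains outside the target's answer to its input. Each attempted deletion needs one output query.

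**Lemma 15.** *If the NFSM has $s$ states, the shortened run has fewer than $sN4^k$ transitions.*

*Proof.* At position $i$ of the run, split its input as $x_iv_i$ and its output as $y_iz_i$. Consider the positions with a given NFSM state and a given target state $p$. Let $d^i$ be the vector in (1) for $x_i$, and put
$$X_i=\{(l,y_i^{-1}d^i_l):l\in[r_p]\},\qquad Y_i=\{(l,z_iu^{-1}):l\in[r_p],\ u\in U_{p,l}(v_i)\}.$$
These sets have size at most $k$, and $X_i$ meets $Y_j$ exactly when $y_iz_j\in T(x_iv_j)$. This fails for $i=j$. It holds for $i<j$, because no cycle can be deleted. By Lemma 7, each of the at most $sN$ pairs of states occurs at most $4^k$ times. □

### 3.4. Correctness

The following notions are used only in the analysis.

**Definition 16.** A tuple-valued function on $I^*$ is *genuine* if it has the form $v\mapsto\mu U_p(v)$ for a target state $p$ and a partial link $\mu$. The *closure* $\overline E$ is the set of words $v$ such that any two genuine functions that agree on $E$ also agree at $v$.

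Clearly $E\subseteq\overline E$. By (1), each function $v\mapsto T(xv)$ is genuine. Applying a link to a genuine function gives a genuine function.

**Lemma 17.** *At most $L$ words can be added successively to $E$ if each lies outside the closure of the current set.*

*Proof.* Let the words be $v_1,v_2,\dots$. For each $i$, two genuine functions agree at all earlier words and differ at $v_i$. Take an element that occurs in some coordinate of one but not the other. It comes from a set $U_{p,l}(v_i)$. Cancelling the corresponding link entry gives an inclusion
$$U_{p,l}(v)\subseteq\bigcup_{(j,d)\in X_i}d\,U_{p',j}(v),\qquad |X_i|\le k,$$
that holds at every earlier word and fails at $v_i$. Let $u_i\in U_{p,l}(v_i)$ witness the failure.

Consider the indices with a given triple $(p,l,p')$, and put
$$Y_i=\{(j,u_iu^{-1}):j\in[r_{p'}],\ u\in U_{p',j}(v_i)\}.$$
Then $|Y_i|\le k$ and $X_i\cap Y_i=\emptyset$. For $i'>i$, inclusion $i'$ holds at $v_i$, so $X_{i'}\cap Y_i\ne\emptyset$. Lemma 7 allows at most $4^k$ indices for each of the at most $kN^2$ triples. □

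The next theorem says that a division accepted by the Learner agrees on $\overline E$ with a division of the registers of a target state.

**Theorem 18.** *If a bundle $C$ fits $E$, there is a genuine function $\widehat C$ such that, for every $v\in\overline E$, the bundle fits $v$ and $C(v)=\widehat C(v)$.*

*Proof.* The main list has at least $Nc$ samples. At least $c$ of them have inputs that lead to the same target state $p$. For these samples $(x_s,g^s)$, write $T(x_sv)=d^sU_p(v)$. Apply Lemma 9 to the concatenated vectors $(g^s,d^s)$, and retain a uniform sublist of length $k^2+1$.

Say that a register $l$ of $p$ is *tied* to a coordinate $j$ of $C$ if $(g^s_j)^{-1}d^s_l$ is independent of $s$. A register is tied to at most one coordinate, because the vectors $g^s$ are spread. Denote its constant delay by $e_l$, and define the genuine function
$$\widehat C_j(v)=\bigcup_{l\text{ tied to }j}e_lU_{p,l}(v).$$

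Let $v\in E$. Then $g^sC(v)=d^sU_p(v)$ for each retained $s$. We check both inclusions between $C_j(v)$ and $\widehat C_j(v)$.

(i) Let $h\in C_j(v)$. For each $s$, some pair $(l,u)$ with $u\in U_{p,l}(v)$ satisfies $(g^s_j)^{-1}d^s_l=hu^{-1}$. There are at most $k$ such pairs, so one serves two values of $s$. By uniformity, $l$ is tied to $j$. Thus $h=e_lu\in\widehat C_j(v)$.

(ii) Let $l$ be tied to $j$, and let $u\in U_{p,l}(v)$. For each $s$, some pair $(j',h)$ with $h\in C_{j'}(v)$ satisfies $(g^s_{j'})^{-1}d^s_l=hu^{-1}$. There are at most $k^2$ such pairs, so one serves twice. Then $l$ is tied to $j'$, which forces $j'=j$. Thus $e_lu=h\in C_j(v)$.

Hence $C=\widehat C$ on $E$. For every sample $(x,g)$, the genuine functions $T(xv)$ and $g\widehat C(v)$ now agree on $E$, and therefore on $\overline E$. Since $\|\widehat C(v)\|\le k$, implication (2) finishes the proof. □

In particular, $\|C(\epsilon)\|\le k$ for every $C\in S$. Thus $H$ is a $k$-register machine.

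**Theorem 19.** *In every round, $S$ has fewer than $B$ members.*

*Proof.* Suppose that it reaches $B$ members. By Theorem 18, each agrees on $E$ with a function $(\psi,w)U_p$, where $\psi$ is a partial map. There are at most $N(k+1)^k$ choices of $(p,\psi)$. By Lemma 9, some $k^2t_0+1$ members share $p$ and $\psi$ and have a uniform list of vectors $w^s$. They have the same rank $r$, because a reduced member has no coordinate outside the image of $\psi$. Let $D$ be the one appended last.

Put two registers in the domain of $\psi$ in the same class if they have the same image and constant delay. Choose a representative $l_K$ of each class $K$, and set
$$V_K(v)=\bigcup_{l\in K}(w^s_{l_K})^{-1}w^s_l\,U_{p,l}(v).$$
This does not depend on $s$. Discard the classes for which it is empty throughout $E$.

We obtain a reduced function $V$ of some rank $r'\le k$, with $\|V(v)\|\le k$. On $E$, the $s$th member equals $\lambda_sV$, where $\lambda_s$ has map $\varphi(K)=\psi(l_K)$ and entries $w^s_{l_K}$. These links are spread, by uniformity. The map $\varphi$ is onto, so $r'\ge r$.

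(i) Suppose that $r'=r$. Then $\varphi$ is a bijection and the links are invertible. Hence $D\preceq C$ for an earlier member $C$, and Insert would not have appended $D$.

(ii) Suppose that $r'>r$. For each coordinate $j$, choose $v_j\in E$ and $u_j\in V_j(v_j)$. Replace $V_j$ by $u_j^{-1}V_j$, and multiply the $j$th entry of each $\lambda_s$ on the right by $u_j$. The links remain spread, and their entries are now among those enumerated by Split. By Lemma 10, formula (4) recovers $V$ from any $k+1$ of the earlier members. Also $D\preceq V$.

For this choice, the list examined by Split contains the $k^2t_0$ spread links of the earlier members. Say that two links *conflict* if they have the same delay for some $j\ne l$ with $\varphi(j)=\varphi(l)$. Such a pair of coordinates exists, so every link conflicts with itself.

By maximality, each of the $k^2t_0$ links conflicts with a selected link. Each selected link conflicts with fewer than $k^2$ of them. At least $t_0$ links are therefore selected. Thus Split$(D)$ succeeds, and again $D$ would not have been appended. □

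**Lemma 20.** *Every word added by the algorithm lies outside the current $\overline E$.*

*Proof.* A word added in Step 2 is not fitted by some member of $S$, so Theorem 18 applies.

Now suppose that Step 2 is completed. Every $C\in S$ and every $C^a$ then fits $E$. By Theorem 18, both sides of (5) and (6) agree on $\overline E$ with genuine functions. These equations hold on $E$, so they hold on $\overline E$. The suffix added in Step 4 violates one of them. □

### 3.5. Complexity

Let $m$ be the maximum input length of a counterexample from the Teacher.

**Theorem 21.** *Let $G$ be any group. Given $I$, $k$, and $N$, the algorithm exactly learns every $k$-register machine over $G$ with at most $N$ states. It asks at most $k4^kN^2+1$ equivalence queries. Each conjecture is a $k$-register machine with $N^{k+1}k^{O(k^2)}$ states. The number of output queries, group operations, and equality tests is $N^{O(k^2)}k^{O(k^3)}(|I|+m)$.*

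*Proof.* Every round is finite by Theorem 19. Every round without the answer *yes* adds a word to $E$. By Lemmas 17 and 20, the answer *yes* is received within $L+1$ rounds, and $|E|\le L+1$.

A round makes at most $B|I|+1$ calls to Insert, each with at most $k+1$ calls to Split. Split enumerates at most
$$k^{O(k^2)}|E|^kB^{k+1}$$
choices. The work for each choice is polynomial in $B$ and $|E|$, as is the work to construct a bundle or check it on $E$. Processing a counterexample evaluates $O(m+1)$ bundles. Substituting the values of $B$ and $L$ gives the bound. □

**Theorem 22.** *Let $M$ be a $k$-bounded NFSM with at most $n$ states and labels of length at most $\ell$. Given $I$, $k$, and $n$, and complete answers to output queries, the deterministic algorithm $L^*_{NT}$ returns an equivalent $k$-bounded NFSM. Moreover:*

1. *every conjecture is a $k$-bounded NFSM with word outputs and $(nk)^{O(k^2)}$ states;*
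2. *there are at most $k4^k(n+1)^{2k}+1$ equivalence queries;*
3. *the running time, and hence the number of output queries, is $(nk)^{O(k^3)}\operatorname{poly}(|I|,|O|,\ell,m)$, where the degree of the last factor is independent of $k$.*

*Proof.* Take $N=(n+1)^k$, as permitted by Proposition 6. The bounds on rounds and table sizes in Theorem 21 apply, whichever way a counterexample is obtained. Proposition 6 and Lemma 14 show that every submitted machine has word outputs and is $k$-bounded. It remains to bound the lengths of words and group elements.

The inputs in samples have length at most $B$. Indeed, the maximum length starts at zero and grows by at most one for each new member of $S$.

A new column is either one letter longer than an old column, a suffix of a Teacher's counterexample, or a suffix of the input of a shortened run. By Lemma 15, every column has length at most
$$L+\max(m,\;kBN4^k).$$

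Each entry of a sample vector is $1$ or belongs to $T(xv)$ for some $x$ of length at most $B$ and some $v\in E$. Successors and reduction preserve this property. For a bundle returned by Split, it follows from $1\in V_j(v_j)$ and $T(xv_j)=gV(v_j)$.

An output on input $z$ has length at most $\ell(|z|+2)$. Table entries and link entries are products of a bounded number of sample entries, outputs, and their inverses. Thus all their lengths are bounded by a fixed polynomial in $B$, $L$, $\ell$, and $m$.

Lemma 14 and the deletion of cycles take polynomial time in these quantities and the alphabet sizes. Together with the operation count of Theorem 21, this proves the claim. □

An *additive cost register automaton* [14] is a register machine over $(\mathbb Z,+)$ with $\|F_p\|\le1$ for every state $p$. The usual conventions are recovered by padding with unused registers and adding one initial state.

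**Corollary 23.** *For each fixed $k$, additive cost register automata with $k$ registers and constants written in binary are learnable in polynomial time from output and equivalence queries, with conjectures in the same class.*

*Proof.* Theorem 18 gives $\|C(\epsilon)\|\le1$ for each conjectured state. The length estimates in Theorem 22 apply to bit lengths, so Theorem 21 gives polynomial time. □

### 3.6. Unknown Size and Incomplete Answers

If $N$ is unknown, try $N=1,2,4,\dots$. Abandon a value if any of the following occurs:

- $S$ reaches $B$ members;
- more than $L$ columns are added;
- some $C\in S$ has $\|C(\epsilon)\|>k$;
- a shortened run exceeds the bound of Lemma 15.

The constructions of Sections 3.1 and 3.2 do not depend on $N$ being correct. These checks therefore enforce the time bound for each attempt and keep the conjectures $k$-bounded. A sufficiently large value is never abandoned.

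Pacharoen et al. [4] also consider what happens when repetitions miss some outputs. We handle finitely many such failures by the method of finite exceptions of Angluin et al. [21].

**Corollary 24.** *Fix $k$, and let $M$ be $k$-bounded. Suppose that equivalence queries are answered correctly, but an output query may return only a subset of $T_M(x)$. Let $z<\infty$ be the sum of $|x|+1$ over the inputs answered incompletely. Without knowing $n$ or $z$, one can learn $M$ exactly, using $k$-bounded conjectures, in time polynomial in $n$, $z$, $|I|$, $|O|$, $\ell$, and $m$.*

*Proof.* Store and reuse all answers, and run the algorithm with doubling. If a counterexample $(x,y)$ has $y\notin T_H(x)$, query $x$. If $y$ is missing from the stored answer, add it and restart. There are at most $kz$ restarts.

Between restarts, the answers describe a function $T'$ obtained from $T_M$ by deleting some outputs on the incompletely answered inputs. Every counterexample that does not cause a restart is valid for $T'$.

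The function $T'$ has a $k$-register machine with at most $(n+1)^k+z$ states. To obtain it, give each prefix of an incompletely answered input its own copy of the target state, and delete the appropriate final entries. The proof of Theorem 22 uses only the size of the register machine and the bound on output lengths. It therefore bounds the time between restarts. □

### 3.7. Example

Let $I=\{a,b\}$ and $O=\{o\}$. Take two states, both initial and final with empty labels, whose transitions are all loops. The first emits $o$ on $a$ and nothing on $b$. The second does the opposite. This machine is completely specified and 2-bounded, and
$$T(x)=\{o^{|x|_a},o^{|x|_b}\}.$$
The rows of $\epsilon,a,a^2,\dots$ are all different, even after common output prefixes are removed. A table based on row equivalence never closes.

Put $V_1(v)=\{o^{|v|_a}\}$ and $V_2(v)=\{o^{|v|_b}\}$. Then $T(a^iv)=(o^i,1)V(v)$, and the vectors $(o^i,1)$ are spread. Lemma 10 gives
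$$V_1(v)=T(v)\cap o^{-1}T(av)\cap o^{-2}T(aav),$$
$$V_2(v)=T(v)\cap T(av)\cap T(aav).$$
Sufficiently many of these rows yield a bundle with value $V$. Since $V(av)=(oV_1(v),V_2(v))$ and $V(bv)=(V_1(v),oV_2(v))$, this one bundle accounts for both of its successors.

## 4. Discussion and Conclusions

For a fixed bound on the number of paths and runs, neither observability nor alignment between inputs and outputs is needed for polynomial-time learning. The Learner can also keep the same bound in every conjecture. The proof rests on two facts: varied delays certify a division of the executions (Theorem 18), and such a division must appear before the table grows too large (Theorem 19).

The dependence on $k$ cannot be made polynomial under standard cryptographic assumptions. A union of $k$ deterministic automata is a $k$-bounded NFSM with empty labels, for which output queries are membership queries. Such unions are not polynomially predictable with membership queries if, for example, inverting RSA is intractable [13].

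We do not claim that our exponent is optimal. The constants are large, and the algorithm has not been implemented. For observable machines with one output symbol per transition, the algorithms of [3, 4] remain preferable. Our conjectures may also have more states than the target, and they may use initial and final labels even when the target does not.

For register machines with $N$ states, the number of equivalence queries is quadratic in $N$ for every fixed $k$. It remains open whether a proper learner can achieve total time $f(k)N^{O(1)}$, apart from polynomial factors in the alphabet sizes and word lengths.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] M. Shahbaz and R. Groz, "Inferring Mealy machines," in *Proceedings of FM*, pp. 207–222, 2009.

[3] K. El-Fakih, R. Groz, M. N. Irfan, and M. Shahbaz, "Learning finite state models of observable nondeterministic systems in a testing context," in *Proceedings of ICTSS: Short Papers*, pp. 97–102, 2010.

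[4] W. Pacharoen, T. Aoki, P. Bhattarakosol, and A. Surarerks, "Active learning of nondeterministic finite state machines," *Mathematical Problems in Engineering*, vol. 2013, Article ID 373265, 2013.

[5] G. Luo, G. v. Bochmann, and A. Petrenko, "Test selection based on communicating nondeterministic finite-state machines using a generalized Wp-method," *IEEE Transactions on Software Engineering*, vol. 20, no. 2, pp. 149–162, 1994.

[6] J. M. Vilar, "Query learning of subsequential transducers," in *Proceedings of ICGI*, 1996.

[7] Q. Aristote, "Active learning of deterministic transducers with outputs in arbitrary monoids," arXiv:2410.01590, 2024.

[8] T. Yokomori, "Learning two-tape automata from queries and counterexamples," *Mathematical Systems Theory*, vol. 29, pp. 259–270, 1996.

[9] A. Beros and C. de la Higuera, "A canonical semi-deterministic transducer," in *Proceedings of ICGI*, PMLR vol. 34, pp. 33–48, 2014.

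[10] A. Boiret, A. Lemay, and J. Niehren, "Learning rational functions," in *Proceedings of DLT*, 2012.

[11] M. Bojańczyk, "Transducers with origin information," in *Proceedings of ICALP*, 2014.

[12] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *Journal of the ACM*, vol. 47, no. 3, pp. 506–530, 2000.

[13] D. Angluin and M. Kharitonov, "When won't membership queries help?" *Journal of Computer and System Sciences*, vol. 50, no. 2, pp. 336–355, 1995.

[14] R. Alur and M. Raghothaman, "Decision problems for additive regular functions," in *Proceedings of ICALP*, 2013.

[15] L. Daviaud, P.-A. Reynier, and J.-M. Talbot, "A generalised twinning property for minimisation of cost register automata," in *Proceedings of LICS*, 2016.

[16] Y. I. Benalioua, N. Lhote, and P.-A. Reynier, "Minimizing cost register automata over a field," in *Proceedings of MFCS*, 2024.

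[17] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *Journal of the London Mathematical Society*, vol. 35, pp. 85–90, 1960.

[18] P. Frankl, "An extremal problem for two families of sets," *European Journal of Combinatorics*, vol. 3, pp. 125–127, 1982.

[19] A. Weber, "Decomposing a $k$-valued transducer into $k$ unambiguous ones," *RAIRO Informatique Théorique et Applications*, vol. 30, no. 5, pp. 379–413, 1996.

[20] C. Choffrut, "Minimizing subsequential transducers: a survey," *Theoretical Computer Science*, vol. 292, no. 1, pp. 131–143, 2003.

[21] D. Angluin, M. Kriķis, R. H. Sloan, and G. Turán, "Malicious omissions and errors in answers to membership queries," *Machine Learning*, vol. 28, pp. 211–255, 1997.
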